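# Optimal Error Bounds for Selecting a Model from a Discrete Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider online prediction with a countable hypothesis class containing the true distribution $\mu$. Poland bounded the expected cumulative squared Hellinger error of posterior sampling by roughly the product of $\mathcal K=\log w_\mu^{-1}$ and the entropy potential $\Pi$. We determine how much can be gained by selecting the model differently, assuming that it is selected before the current input is seen.

For learners that respect the order of the posterior weights, we find the optimal worst-case error up to constants, for every prior with $w_\mu\le1/3$ and history-dependent inputs. It is $O(\mathcal K+\Pi)$, and it can be of order $w_\mu^{-1}$. For symmetric rules that see only the current posterior, an additive bound is impossible. If $\mathcal K,\Pi\le D$, their optimal guarantee is $D^{\varphi}/(\log D)^{1/\varphi}$, where $\varphi$ is the golden ratio; Poland's guarantee is $D^2$. Among such rules, those with finite error for all priors of finite entropy have optimal worst-case error $\Theta(\log^{3/2}N)$ on the uniform prior over $N$ hypotheses. If finite error is required for all priors, the optimum is $\Theta(\log^2N)$.

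## 1 Introduction

"Today's posterior is tomorrow's prior." According to Lindley's maxim [Lin72], a Bayesian may forget how the current beliefs were reached. This works well for a learner that averages over its hypotheses: its total error is at most the description length of the truth [Sol78]. The guarantees for taking the most probable hypothesis [PH05], or for drawing one from the posterior [Pol06], are much weaker. One might hope that a better way of selecting from the posterior closes the gap. We prove that only part of it can be closed, and we determine which part.

### 1.1 Structure and contributions

We prove lower bounds for two families of learners, and we construct learners attaining them. The first family consists of all learners that respect the posterior order, however much they remember. The second consists of all symmetric functions of the posterior. Both contain maximum a posteriori (MAP) prediction, posterior sampling, and sampling from powers or truncations of the posterior. Section 2 states the results and compares them with earlier work. Section 3 contains the proofs.

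## 2 Selecting from a Discrete Posterior

### 2.1 What is measured? Instances, errors, entropies

We use the setting of [Pol06]. A hypothesis $\nu$ maps an input $z$ to a distribution $\nu(\cdot|z)$ on a Euclidean observation space. This distribution is discrete, has a continuous density, or is a mixture of the two kinds.

An *instance* consists of a finite or countable class $\mathcal C$, a positive prior $(w_\nu)$, a true hypothesis $\mu\in\mathcal C$, and inputs $z_1,z_2,\dots$. The observation $x_t$ is drawn from $\mu(\cdot|z_t)$. The input $z_t$ may depend on the history $h_{<t}$ of inputs and observations. An instance is *elementary* if its class is finite, its observations are binary, and its inputs are fixed in advance.

The posterior is $w_\nu(h_{<t})$, and $\xi$ denotes the posterior average of the predictions. The squared Hellinger distance between two predictions at time $t$ is $\Delta_t^2(\nu,\nu')=2-2\int\sqrt{\nu\nu'}$. Logarithms are natural.

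Put $\mathcal K=\log w_\mu^{-1}$, and let $\mathcal H$ be the Shannon entropy of the prior. Poland's *entropy potential* $\Pi$ is the supremum of the entropies obtained by lowering weights of false hypotheses and renormalizing. We also need

$$\Gamma=\min_{A\ni\mu,\ A\text{ finite}}\Big\{\log|A|+\frac{w(\mathcal C\setminus A)}{w_\mu}\Big\},\qquad 
\mathcal H_a=\sum_\nu w_\nu(\log w_\nu^{-1})^a\quad(a\ge0).$$

Thus $\mathcal H_0=1$ and $\mathcal H_1=\mathcal H$. Taking $A=\{\mu\}$ shows $\Gamma<w_\mu^{-1}$, and Lemma 10 below gives $\Gamma\le4\max\{1,\Pi\}$.

### 2.2 How to select? Monotone selectors and rules

**Definition 1** A *selector* draws its hypothesis at time $t$ from a distribution $q_t$ on $\mathcal C$. This distribution may depend on the class, the prior and $h_{<t}$, and it is chosen before $z_t$ is revealed. The *error* is

$$R=\sum_{t=1}^\infty\mathbf E_\mu\sum_\nu q_t(\nu)\Delta_t^2(\mu,\nu).$$

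A selector is *monotone* if $w_\nu(h_{<t})\ge w_{\nu'}(h_{<t})$ always implies $q_t(\nu)\ge q_t(\nu')$.

A *rule* is a selector given by one fixed map, which takes the family of positive posterior weights to a distribution on the corresponding hypotheses and commutes with relabeling.

Both kinds of selector give equal probability to hypotheses of equal posterior weight. Accordingly, MAP breaks ties uniformly at random. A rule need not be monotone, continuous or computable.

### 2.3 Optimal performance guarantees

Marginalization has error at most $\mathcal K$ [Sol78], and MAP has error at most $21w_\mu^{-1}$ [PH05]. Stochastic model selection, where $q_t$ is the posterior itself, satisfies

$$R=O\big((1+\Pi)(\mathcal K+\log(1+\mathcal H))\big)\tag{1}$$

by [Pol06, Theorem 19]. Our first theorem treats monotone selectors, prior by prior.

**Theorem 2** (Monotone selectors)

*(i) There is a monotone selector with $R=O(1+\mathcal K+\Gamma)$ on every instance.*

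*(ii) For every prior and every index $\mu$ with $w_\mu\le1/3$, there is a class with binary observations on which each monotone selector has $R=\Omega(\mathcal K+\Gamma)$ for suitable history-dependent inputs.*

*(iii) For every integer $M\ge2$ and $\varepsilon\in(0,1)$, there are a finite class with binary observations and a prior with $w_\mu=1/M$ on which each monotone selector has $R\ge(1-\varepsilon)(M-1)$ for suitable history-dependent inputs.*

*The constants in (i) and (ii) are universal.*

For a given rule, let $\bar R(\kappa,\pi)$ be the supremum of its error over all instances with $\mathcal K\le\kappa$ and $\Pi\le\pi$.

Call $g:[1,\infty)\to[1,\infty)$ *admissible* if $g(1)=1$, the ratio $g(v)/v$ is nondecreasing, and $g(v)/v^\beta$ is nonincreasing for some $1\le\beta<2$. Such a function is a bijection. Its inverse satisfies $\sqrt v\le g^{-1}(v)\le v$, and $g^{-1}(v)/v$ is nonincreasing.

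**Theorem 3** (The trade-off for rules) *Let $g$ be admissible.*

*(i) There is a rule such that, for all $\kappa\ge0$ and $\pi\ge2$,*

$$\bar R(\kappa,\pi)=O\Big(\kappa\,\frac{g^{-1}(\pi)}{\log\pi}+g(\pi)\Big).$$

*(ii) Suppose that a rule satisfies $\bar R(\log\pi,\pi)=O(g(\pi))$ as $\pi\to\infty$. Then, for all large $\pi$ and $10\log\pi\le\kappa\le e^{\pi/5}$,*

$$\bar R(\kappa,\pi)=\Omega\Big(\kappa\,\frac{g^{-1}(\pi)}{\log\pi}\Big).$$

*This lower bound is witnessed by elementary instances.*

The constants depend on $g$, and in (ii) also on the constant in the assumption. Even a requirement of finite error, with no bound specified, has a price on finite classes.

**Theorem 4** (Uniform priors) *Let $a\ge0$. Suppose that a rule has finite error on every instance with $\mathcal H_a<\infty$. Then, for all large $N$, there is an elementary instance with uniform prior on $N$ hypotheses on which*

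$$R=\Omega\big((\log N)^{1+1/(1+a)}\big),$$

*with a constant depending on the rule and on $a$. Conversely, some rule with this finiteness property has $R=O\big((\log N)^{1+1/(1+a)}\big)$ on every instance with uniform prior on $N$ hypotheses.*

### 2.4 Implications: the golden ratio and heavy tails

**Corollary 5** *Let $\varphi=(1+\sqrt5)/2$. Some rule satisfies*

$$\bar R(D,D)=O\big(D^\varphi/(\log D)^{1/\varphi}\big)\qquad(D\to\infty),$$

*and no rule satisfies this with $o$ in place of $O$.*

**Proof.** Take $g(v)=v^\varphi(1+\log v)^{-1/\varphi}$. The derivative of $\log g$ with respect to $\log v$ lies between $\varphi-1/\varphi=1$ and $\varphi$, so $g$ is admissible. Since $g^{-1}(D)=\Theta(D^{1/\varphi}(\log D)^{1/\varphi^2})$, we have $Dg^{-1}(D)/\log D=\Theta(g(D))$. Theorem 3(i) gives the first assertion. A rule with $\bar R(D,D)=o(g(D))$ would satisfy the assumption of Theorem 3(ii) and violate its conclusion at $\kappa=\pi=D$. □

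For $1\le b<2$, Theorem 3 with $g(v)=v^b$ shows that some rule has $\bar R(\kappa,\pi)=O(\kappa\pi^\alpha+\pi^b)$ if and only if $\alpha b\ge1$. For necessity, take $\kappa=e^{\pi/5}$. In particular, no rule turns the product in (1) into a sum. By Theorem 2(i), a monotone selector with memory does.

MAP has error at most $2(w_\mu^{-1}-1)$; see Lemma 7. Hence, by Theorem 2(iii), no monotone selector has a guarantee in terms of $w_\mu$ alone that is asymptotically better than MAP's by more than a factor of two.

Theorem 2 also settles the heavy-tailed priors $w_i\propto i^{-1}(\log i)^{-b}$, $i\ge2$, considered in [Pol06, Theorem 22]. For $b>1$, the mass beyond rank $e^J$ has order $J^{1-b}$, so the optimal error of monotone selectors is $\Theta(w_\mu^{-1/b})$ as $w_\mu\to0$. For polynomial priors $w_i\propto i^{-b}$ it is $\Theta(\mathcal K)$.

### 2.5 Discussion

The earlier lower bounds known to us concern individual algorithms. Poland [Pol06] gives examples where posterior sampling has error $\Omega(\mathcal K)$ or $\Omega(\Pi)$. Poland and Hutter [PH06] show that MAP can have error $\Omega(w_\mu^{-1})$. Lattimore, Hutter and Sunehag [LHS13] show that the cumulative expected information gain, the quantity behind (1), has worst-case order $\log^2N$ for uniform priors. Related failures of the ordinary posterior and of two-part codes in density estimation appear in [BSW99, Zha06].

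A known remedy is to temper the likelihood while leaving the prior unchanged [BC91, WH01, Zha06]; see [CMB22] for an online version. Sampling in proportion to $\sqrt{w_\nu w_\nu(h_{<t})}$ gives error $O(\mathcal K)$, and our upper bounds do not improve on that learner. It remembers the original prior, and it sometimes favors the less probable of two hypotheses. Our results show that its guarantee is lost if one either respects the posterior order or uses only the current posterior weights.

Two restrictions matter. First, a learner allowed to inspect the current predictions could select a hypothesis close to $\xi$ and obtain error $O(\mathcal K)$. Second, our lower bounds use worst-case inputs, and we make no claim about i.i.d. inputs.

The potential method and the halving and removal of hypotheses are taken from [Pol06], especially Examples 11 and 14 there. The inequality for fractional powers in Lemma 9 is standard; compare [Zha06, Proposition 3.1]. Truncated sampling is familiar from text generation [HML22]. We also use the doubling trick and a classical uniform boundedness argument.

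The main new construction is Lemma 12. It arranges posteriors in a grid whose rows and columns are runs with different true hypotheses. A choice that is safe along a row incurs error along a column.

## 3 Technical results

The lower bounds are built from three operations on weights.

**Example 6** For an index set $I$, take binary observations, inputs $z\in[0,1]^I$, and hypotheses $\nu_i(1|z)=z_i$. An input then prescribes all predictions. We keep unnormalized weights and update them by the factor $\nu(x)/\mu(x)$, so the weight of the truth never changes.

*Shrinking.* The truth predicts 0 with certainty, and each false $\nu$ gives probability $\theta_\nu$ to 0. Its weight is multiplied by $\theta_\nu$. If $\theta_\nu=0$, it is *removed*, and its squared distance from the truth in this step is 2.

*Merging.* Two false hypotheses with weights $v,v'>0$ predict 1 and 0 with certainty, respectively. All others give probability $v/(v+v')$ to 1. One of the two is refuted, the other gets weight $v+v'$, and the remaining weights are unchanged.

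*Halving.* A *block* of weight $v$ and depth $j$ consists of $2^j$ hypotheses of weight $v2^{-j}$ each. Take disjoint blocks of false hypotheses, all of positive depth. In each block, let half the members predict 0 and half predict 1 with certainty. All other surviving hypotheses predict a fair coin. Each block keeps its weight and loses one unit of depth. Its members have squared distance $2-\sqrt2>1/2$ from the truth.

Halving and shrinking whole blocks can be done with fixed inputs: label the members by binary strings, and use the $k$-th bit at the block's $k$-th halving.

### 3.1 A truncated potential

We suppress the history. Write $p_\nu$ for the current posterior, $u_\nu=p_\nu/p_\mu$ for the *odds*, and $S=\sum_\nu u_\nu=1/p_\mu$. A prime denotes the value after the next observation, and $\mathbf E_t$ is the conditional expectation under $\mu$ given $h_{<t}$ and $z_t$. Then

$$u_\nu'=u_\nu\frac{\nu(x_t)}{\mu(x_t)},\qquad S'=S\,\frac{\xi(x_t)}{\mu(x_t)}.$$

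Thus every $u_\nu$ is a nonnegative supermartingale. So is $Y_A=\sum_{\nu\notin A}u_\nu$ for each fixed set $A$.

If a nonnegative potential satisfies $\mathbf E_tV'\le V-e_t$ with $e_t\ge0$, then the expected sum of the $e_t$ from a stopping time $\tau$ on is at most $V_\tau$. Such statements are always conditional on the history at $\tau$, on the event $\tau<\infty$. For example, [Pol06, Lemma 7] states that $V=\log S$ has this property with $e_t=\Delta_t^2(\mu,\xi)$.

Define the *cost* of a distribution $q$ by $c_t(q)=\sum_\nu q(\nu)\Delta_t^2(\nu,\xi)$. The learner can compute it once $z_t$ is revealed. The triangle inequality gives

$$R\le2\mathcal K+2\,\mathbf E\sum_tc_t(q_t).\tag{2}$$

We need the MAP bound of [PH05] from an arbitrary stopping time, so we include a short proof.

**Lemma 7** *From a stopping time $\tau$ on, MAP has expected error at most $2(S_\tau-1)$ and expected cost at most $6S_\tau$.*

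**Proof.** Let $V=\sum_{\nu\ne\mu}\min\{u_\nu,\sqrt{u_\nu}\}\le S-1$. No term increases in expectation. If $u_\nu\ge1$, then

$$\mathbf E_t\sqrt{u_\nu'}=\sqrt{u_\nu}\big(1-\tfrac12\Delta_t^2(\mu,\nu)\big)\le\sqrt{u_\nu}-\tfrac12\Delta_t^2(\mu,\nu).$$

Every MAP hypothesis has odds at least 1, which proves the error bound. The expected cost is at most $4(S_\tau-1)+2\log S_\tau\le6S_\tau$. □

**Definition 8** For $r\ge2$ and $J\ge0$, put

$$Z_{r,J}=\sum_\nu\min\big\{u_\nu,\ u_\nu^{1-1/r}(e^{-J}S)^{1/r}\big\}.$$

The *head* is $\{\nu:p_\nu\ge e^{-J}\}$, and $\rho_{r,J}$ is the fraction of $Z_{r,J}$ contributed by the head. If the head is nonempty, $q^{r,J}$ is the distribution on it proportional to $p_\nu^{1-1/r}$. The pair $(r,J)$ *passes* if $\rho_{r,J}\ge1/2$, and *fails* otherwise.

Both $\rho_{r,J}$ and $q^{r,J}$ depend only on the posterior, and so does $Z_{r,J}/S$.

**Lemma 9** *We have $e^{-J/r}S\le Z_{r,J}\le S$ and*

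$$\mathbf E_tZ_{r,J}'\le Z_{r,J}\Big(1-\frac{\rho_{r,J}\,c_t(q^{r,J})}{r}\Big),\tag{3}$$

*where the fraction is zero if the head is empty. From any stopping time $\tau$ on:*

*(i) the expected total cost of $q^{r,J}$ at times when $(r,J)$ passes is at most $2(r\log S_\tau+J)$;*

*(ii) the expected total cost of MAP at times when $\max_\nu p_\nu\ge1/r$ is at most $r(2\log S_\tau+\log r)$.*

**Proof.** Each summand lies between $e^{-J/r}u_\nu$ and $u_\nu$. The weighted arithmetic-geometric mean inequality gives

$$\int\nu^{1-1/r}\xi^{1/r}\le1-\frac2r+\frac2r\int\sqrt{\nu\xi}=1-\frac{\Delta_t^2(\nu,\xi)}r.$$

For $\nu$ in the current head, bound its next summand by the second argument of the minimum and apply this inequality. For all other $\nu$, use the first argument. Summing proves (3).

By Jensen's inequality, the potential $r\log Z_{r,J}+J$ decreases in expectation by at least $\rho_{r,J}c_t(q^{r,J})$. It lies in $[0,r\log S+J]$, which gives (i).

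For (ii), use this potential for the pair $(2,\log r)$. If $\max p_\nu\ge1/r$, every MAP hypothesis is in the head and contributes at least $S/r\ge Z_{2,\log r}/r$. The expected decrease is therefore at least $1/r$ times the cost of MAP. □

**Lemma 10** *(i) If $(r,J)$ fails and $|A|\le e^{J/2}/4$, then $S\le4e^{J/r}Y_A$.*

*(ii) If $J\ge8\max\{1,\Pi\}$, there is a set $A\ni\mu$ with $|A|\le e^{J/2}/4$ whose initial value of $Y_A$ is at most $8\Pi/J$.*

**Proof.** (i) The odds outside the head sum to $(1-\rho_{r,J})Z_{r,J}>e^{-J/r}S/2$. Members of $A$ account for at most $|A|e^{-J}S\le e^{-J/r}S/4$ of this sum.

(ii) Cap the prior odds of each false hypothesis at $e^{-J/4}$, and let $y$ be the sum of these capped odds. The resulting normalized distribution has entropy at least $\frac y{1+y}\cdot\frac J4$, and this is at most $\Pi$. Hence $y\le1$, and then $y\le8\Pi/J$. The set $A=\{\nu:u_\nu>e^{-J/4}\}$ has $Y_A\le y$ and $|A|\le1+e^{J/4}\le e^{J/2}/4$. □

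### 3.2 Monotone selectors

**Proof of Theorem 2(i).** The selector runs in phases with parameters $D=2,4,8,\dots$. Each phase has two parts.

In the first part, a counter starts at $B=D$. At each time, let $J$ be the smallest minimizer in

$$\theta=\min_{0\le J<B}\frac{Z_{2,J}}{B-J}.$$

It exists because the ratio is continuous and diverges as $J\to B$. It depends only on $B$ and the posterior. If $J>0$, use $q^{2,J}$ and subtract its cost from $B$. If $J=0$, enter the second part immediately.

In the second part, use MAP until the cost accumulated in this part is at least $D$. Then start the next phase. All the distributions used are monotone.

We first show that $\theta$ is a supermartingale during each first part. The left derivative of $\log Z_{2,J}$ in $J$ is at least $-\rho_{2,J}/2$. At a minimizer $J>0$, the left derivative of $\log Z_{2,J}-\log(B-J)$ is nonpositive. Therefore

$$\rho_{2,J}\ge\frac2{B-J}.$$

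In particular, the head is nonempty and $B-J\ge2$. The cost $c$ of the step is less than 2, since $\xi\ge p_\nu\nu$. So $J$ remains feasible for the new counter $B-c$, and (3) gives

$$\mathbf E_t\theta'\le\frac{Z_{2,J}\big(1-c/(B-J)\big)}{B-c-J}=\theta.$$

The counter stays positive, so the first part costs at most $D$.

Let $A$ attain $\Gamma$, and put $J^*=2\mathcal K+\log|A|$. By the Cauchy–Schwarz inequality, initially

$$Z_{2,J^*}\le Y_A+\sqrt{e^{-J^*}S}\,\sqrt{|A|S}\le\Gamma+1.$$

Let $D^*\le2+4J^*$ be the first phase parameter with $D^*\ge2J^*$. Let $\sigma$ and $\tau$ be the starting times of the two parts of that phase; either may be infinite. We have $\theta_\sigma\le2Z_{2,J^*}(\sigma)/D^*$. Since $Z_{2,0}=S$, we also have $S_\tau\le D^*\theta_\tau$. Optional stopping, applied to $\theta$ and to $Z_{2,J^*}$, yields

$$\mathbf E[S_\tau;\tau<\infty]\le2(\Gamma+1).$$

A whole phase costs at most $2D+2\le3D$, so the cost before $\tau$ is at most $4D^*$. After $\tau$, each first part costs at most twice as much as the preceding MAP part. By Lemma 7, the expected cost from $\tau$ on is at most $3\cdot6\cdot2(\Gamma+1)$. Now apply (2). □

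For the lower bounds, we repeatedly create a false hypothesis with the same weight as the truth.

**Lemma 11** *In the class of Example 6, suppose that the surviving false hypotheses form $m$ blocks, each of odds 1 and depth $n$. For every $\varepsilon\in(0,1)$ and every monotone selector, suitable inputs force a further error of at least $\min\{\varepsilon n/2,(1-\varepsilon)m\}$.*

**Proof.** Halve one block down to a single hypothesis, called the *twin*. The selector gives the twin and the truth the same probability. Let $y$ be the probability it gives to all other hypotheses.

If $y\ge\varepsilon$, halve all the other blocks, and let all refuted hypotheses predict 1. The error is at least $\varepsilon/2$.

If $y<\varepsilon$, remove the twin. The error is at least $2\cdot(1-y)/2>1-\varepsilon$. Then make a new twin from another block, if one remains.

This can be continued until there have been $n$ steps of the first kind or $m$ of the second. □

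**Proof of Theorem 2(ii) and (iii).** For (iii), take the configuration of Lemma 11 as the prior, with $m=M-1$ and $n\ge2M/\varepsilon$.

For (ii), use the class of Example 6. Let $n\ge1$ be an integer with $4n<\Gamma$. Then

$$\sum_{\nu\ne\mu}\min\{u_\nu,2^{-n}\}>2n.$$

Otherwise $A=\{\nu:u_\nu\ge2^{-n}\}$ would give $\Gamma\le\log(1+2n2^n)+2n\le4n$.

Shrink the false odds to these capped values. Enumerate the false hypotheses and collect them into groups, closing a group as soon as its odds reach $2^{-n}$. Each group has odds below $2^{1-n}$, so at least $n2^n$ finite groups are closed. Merge each of the first $n2^n$ groups into one hypothesis, shrink its odds to $2^{-n}$, and remove all other false hypotheses. Lemma 11 with $m=n$ and $\varepsilon=1/2$ gives error at least $n/4$. Thus we can force $R\ge(\Gamma-4)/16$.

Alternatively, since initially $S\ge3$, we can merge finitely many false hypotheses into one with odds at least $S/3$. Now repeatedly shrink all false hypotheses by the factor $1/2$. Each has squared distance $2-\sqrt2$ from the truth. While the merged hypothesis has odds at least 1, monotonicity gives $q_t(\mu)\le1/2$, and the error per step is at least $1/4$. There are at least $1+\lfloor\log_2(S/3)\rfloor=\Omega(\mathcal K)$ such steps.

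Since $\mathcal K\ge\log3$, the better of the two strategies forces $R=\Omega(\mathcal K+\Gamma)$. □

### 3.3 Lower bounds for arbitrary rules

**Lemma 12** (Main construction) *Let $n\ge6$, $1\le m\le d\le n$ and $1\le L\le2^n$ be integers. For every rule, there is an elementary instance with at most $e^{3n}$ hypotheses of one of the following types.*

*(A) Its error is at least $n/4$. For some $1\le k\le d$, its prior has blocks of depth $i$ and odds $e^{-i/m}$, $0\le i<k$, where the block of depth 0 is the truth. All other hypotheses together have odds at most $4me^{-d/m}$.*

*(B) Its error is at least $Ld/8$, and $\mathcal K\le3Ld/m+\log(6m)$. If $Ld\le mn$, then for every $N\ge2^{8n}$ there is also an elementary instance with uniform prior on $N$ hypotheses and error at least $Ld/8$.*

**Proof.** *The grid.* The $Ld$ *stages* are the integers

$$s=2d\ell+k,\qquad1\le\ell\le L,\quad1\le k\le d.$$

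Associate with stage $s$ a block $B_s$ of weight $e^{s/m}$ and a block $T_s$ of weight 1. For $s=2d\ell+k$ and $n<j\le2n$, the configuration $Q(s,j)$ consists of:

- one hypothesis $o$ of weight 1;
- the *front*: $T_s$ at depth 0, and $B_{s-i}$ at depth $i$ for $0\le i<k$;
- the *reserve*: $T_{s'}$ for all stages $s'<s$, and $B_{s'}$ for all stages $s'<2d\ell$, all at depth $j$.

It has at most $1+2Ld\,2^{2n}\le1+2^{4n}\le e^{3n}$ hypotheses.

Let $f(s,j)$ and $b(s,j)$ be the probabilities that the rule gives to the front and to the reserve. The rule treats $o$ and the single member of $T_s$ alike, so

$$2f(s,j)+b(s,j)\ge1.\tag{4}$$

*Columns.* Fix $s$. Take $Q(s,2n)$ as the prior, and let the single member of $B_s$ be the truth. Halve the reserve $n$ times. The run visits every $Q(s,j)$, and its error is at least $\frac12\sum_jb(s,j)$.

*Rows.* Fix $j$. Start at the largest stage, and let $o$ be the truth. At $Q(s,j)$, halve the front blocks of positive depth. In the same step, let the two front hypotheses of depth 0 predict 1 with certainty. The error is at least $f(s,j)/2$. Then remove these two hypotheses.

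If $k>1$, halving $T_{s-1}$ down to depth 0 now produces $Q(s-1,j)$. If $k=1$ and stages remain, the next front is obtained by halving reserve blocks, which is possible because $j>d$. The run thus visits every stage, and its error is at least $\frac12\sum_sf(s,j)$.

If all columns have error below $n/4$, the average of $b$ over the grid is below $1/2$. By (4), the average of $f$ then exceeds $1/4$, so some row has error at least $Ld/8$.

*The priors.* We use $\sum_{i\ge0}e^{-i/m}\le m+1$. In column $s=2d\ell+k$, the front blocks $B_{s-i}$ are those listed in (A). The reserve blocks $B_{s'}$ have $s'\le s-d$, so their total odds are at most $(m+1)e^{-d/m}$. The blocks $T_{s'}$ and $o$ have total odds at most

$$(\ell d+1)e^{-2\ell d/m}\le(m+1)e^{-d/m}.$$

These two contributions sum to at most $4me^{-d/m}$.

In a row, the truth has weight 1 and the total weight is at most $3\sum_se^{s/m}\le6m\,e^{3Ld/m}$. This bounds $\mathcal K$.

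Finally, let $Ld\le mn$. Every block then has weight at most $e^{3n}\le2^{5n}$. Among $N\ge2^{8n}$ hypotheses of weight 1, set aside $o$ and $2Ld\le2^{2n}$ blocks of depth $5n$, and remove the rest. Halving and shrinking produce the first configuration of any row. □

**Proof of Theorem 3(ii).** Suppose that $\bar R(\log v,v)\le Cg(v)$ for large $v$. For a small constant $\varepsilon>0$, put

$$n=\lfloor\pi/3\rfloor,\quad m=\Big\lfloor\frac{\varepsilon g^{-1}(n)}{\log n}\Big\rfloor,\quad d=\lceil m\log n\rceil,\quad L=\Big\lfloor\frac{\kappa m}{5d}\Big\rfloor.$$

As $\pi\to\infty$, we have $m\to\infty$ and eventually $d\le2\varepsilon g^{-1}(n)\le n$. The range of $\kappa$ ensures $1\le L\le2^n$. So Lemma 12 applies.

Consider an instance of type (A). Its listed blocks contain fewer than $2^d$ hypotheses. The remaining hypotheses have total odds at most $4m/n$, and hence probability at most $4m/n$ under every reweighting allowed in the definition of $\Pi$. Splitting the entropy over these two groups gives

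$$\Pi\le\log2+d\log2+\frac{4m}n\cdot3n\le14d.$$

Also $w_\mu^{-1}\le m+5\le14d$. For small enough $\varepsilon$, its error is therefore at most

$$Cg(14d)\le Cg\big(28\varepsilon g^{-1}(n)\big)\le28\varepsilon Cn<n/4.$$

This excludes type (A).

The instance of type (B) has $\Pi\le3n\le\pi$. Since $\log(6m)\le2\log n\le2d/m$, it has $\mathcal K\le5Ld/m\le\kappa$. Its error is at least $Ld/8\ge\kappa m/80=\Omega(\kappa g^{-1}(\pi)/\log\pi)$. □

**Proof of the lower bound in Theorem 4.** Number the hypotheses of an instance by $1,2,\dots$, with the truth first. For the prior odds, put

$$\|u\|=\sum_iu_i(1+\log i)^a\ge1.$$

If $\|u\|<\infty$, then $\mathcal H_a<\infty$. Indeed, a term of $\mathcal H_a$ with $w_i\ge i^{-3}$ is at most $w_i(3\log i)^a$, and every other term is $O(\sqrt{w_i})=O(i^{-3/2})$.

We claim that $R\le C\|u\|$ on all numbered elementary instances, for some constant $C$. Otherwise there are such instances $I_k$, $k\ge1$, with odds $u^{(k)}$ and errors at least $4^k\|u^{(k)}\|$. Extend each $u^{(k)}$ by zeros. Choose probabilities $\lambda_k\propto2^{-k}/\|u^{(k)}\|$, and take prior odds $u_i=\sum_k\lambda_ku_i^{(k)}$ on the indices where this sum is positive. Then $u_1=1$ and $\|u\|<\infty$.

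Let the first observation be a positive integer, with

$$\nu_i(k)=\lambda_ku_i^{(k)}/u_i.$$

Under the truth, $k$ has probability $\lambda_k$, and after observing it the odds are $u^{(k)}$. Continue with the inputs of $I_k$. Since the rule sees only the positive posterior weights, its error is at least $\sum_k\lambda_k4^k\|u^{(k)}\|=\infty$. This contradicts the assumption and proves the claim.

For large $N$ and a small constant $\varepsilon>0$, apply Lemma 12 with

$$n=\lfloor\tfrac18\log_2N\rfloor,\quad m=\lfloor\varepsilon n^{1/(1+a)}\rfloor,\quad d=\lceil m(1+a\log n)\rceil,\quad L=\lfloor mn/d\rfloor.$$

These satisfy $1\le m\le d\le n$ and $1\le L\le n$. In an instance of type (A), give the listed block of depth $i$ the numbers $2^i,\dots,2^{i+1}-1$, and number the other hypotheses afterwards. Then

$$\|u\|\le\sum_{i\ge0}e^{-i/m}(2+i)^a+4mn^{-a}(1+3n)^a=O(m^{1+a}).$$

For small $\varepsilon$, the claim makes its error less than $n/4$. So (B) holds, and the error on the uniform prior is at least $Ld/8\ge mn/16$, which has the asserted order. □

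### 3.4 Rules attaining the lower bounds

**Definition 13** *(Ladder rule)* Let $J_1\le J_2$ be functions on the *levels* $r=2,4,8,\dots$. Go through the levels in increasing order, and stop at the first instruction that applies:

1. If $\max_\nu p_\nu\ge1/r$, use MAP.
2. If $(r,J_1(r))$ passes, use $q^{r,J_1(r)}$.
3. If $(r,J_2(r))$ passes, use $q^{r,J_2(r)}$.

The first instruction guarantees termination. In both applications below, $r\log r=O(J_2(r))$ and $2J_2(r)\le J_2(2r)=O(J_2(r))$.

Let $C_r$ be the expected total cost incurred at level $r$. Lemma 9, applied from time 1, gives

$$C_r=O\big(r\mathcal K+J_2(r)\big).\tag{5}$$

Let $\tau$ be the first time the rule stops at level $2r$. Applying Lemma 9 from $\tau$ gives

$$C_{2r}=O\big(\mathbf E[r\log S_\tau+J_2(r);\tau<\infty]\big).\tag{6}$$

At time $\tau$, no instruction of level $r$ applies. In particular, $S_\tau>r$. Since $r\log S\le r\log r+S$, it follows that

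$$C_{2r}=O\Big(\frac{J_2(r)}r\,\mathbf E[S_\tau;\tau<\infty]\Big).\tag{7}$$

**Proof of Theorem 3(i).** Put $\delta=(2-\beta)/2$, and use the ladder rule with

$$J_1(r)=\delta r\log r,\qquad J_2(r)=g(r\log r).$$

Fix an instance with $\mathcal K\le\kappa$ and $\Pi\le\pi$. Let $r_-$ be the first level with $J_2\ge8\pi$, and let $r_+\ge r_-$ be the first with $J_1\ge8\pi$. Admissibility gives

$$J_2(r_-)=O(\pi),\qquad r_-=O\big(g^{-1}(\pi)/\log\pi\big),\qquad J_2(r_+)=O(g(\pi)).$$

For the middle estimate, use $\sqrt{8\pi}\le r_-\log r_-=O(g^{-1}(\pi))$.

By (5), the levels up to $r_-$ cost $O(r_-\kappa+\pi)$ in total.

Next consider level $2r$ with $r_-\le r<r_+$. Lemma 10 with $J=J_2(r)$ provides a set $A$ with initial $Y_A\le1$ such that

$$\log S_\tau\le\log4+J_2(r)/r+Y_A(\tau).$$

Optional stopping and (6) give $C_{2r}=O(J_2(r))$. These levels cost $O(g(\pi))$ in total.

Finally, consider level $2r$ with $r\ge r_+$. Lemma 10 with $J=J_1(r)$ and optional stopping give

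$$\mathbf E[S_\tau;\tau<\infty]\le4r^\delta\cdot\frac{8\pi}{\delta r\log r}.$$

Write $v=r\log r\ge\pi$, so that $g(v)\le g(\pi)(v/\pi)^\beta$. By (7),

$$C_{2r}=O\big(g(\pi)(v/\pi)^{\beta-1}r^{\delta-1}\big)=O\big(g(\pi)\,r^{-\delta}\log r\big).$$

The sum over powers of two is $O(g(\pi))$. Adding the three ranges and applying (2) completes the proof. □

**Proof of the upper bound in Theorem 4.** First let $a>0$. Use the ladder rule with $J_1(r)=8r$ and $J_2(r)=8r^{1+a}$.

The set $A_r=\{\nu:w_\nu\ge e^{-r}\}$ has at most $e^r\le e^{J_1(r)/2}/4$ members. Lemma 10(i), optional stopping and (7) give $C_{2r}=O(r^aw(\mathcal C\setminus A_r)/w_\mu)$. Summing over levels,

$$\sum_rC_{2r}=O\Big(\frac1{w_\mu}\sum_\nu w_\nu\sum_{r<\log w_\nu^{-1}}r^a\Big)=O(\mathcal H_a/w_\mu).$$

Also $C_2=O(1+\mathcal K)$, so the error is finite whenever $\mathcal H_a$ is.

In a class of size $N$, Lemma 10(i) with $A=\mathcal C$ shows that $(r,J)$ always passes when $J\ge2\log(4N)$. Hence only levels $r=O((\log N)^{1/(1+a)})$ occur. Summing (5) with $\mathcal K=\log N$ gives the required bound.

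Now let $a=0$, and write $\mathcal H(p)$ for the current posterior entropy. Use stochastic model selection if $\mathcal H(p)\max_\nu p_\nu\le1$, and MAP otherwise. By Lemma 7, the MAP steps have expected cost at most $6w_\mu^{-1}$.

For finite $\mathcal H(p)$, [Pol06, Lemma 9] states that $\mathbf E_\xi\mathcal H(p')\le\mathcal H(p)-c_t(p)$. Thus $W=S\mathcal H(p)$ satisfies $\mathbf E_tW'\le W-Sc_t(p)$. It follows that $V=\min\{S,\sqrt W\}$ is a supermartingale, where $V=S$ if $W=\infty$. At a sampling step, $\mathcal H(p)\le S$, so $V=\sqrt W\le S$ and

$$\mathbf E_tV'\le\sqrt{W-Sc_t(p)}\le V-c_t(p)/2.$$

The sampling steps therefore have expected cost at most $2w_\mu^{-1}$, and the error is finite for every prior.

For the uniform prior on $N\ge8$ hypotheses, [Pol06, Theorem 13] bounds the expected cost of stochastic model selection by

$$(1+\log N)\big(\log N+\log(1+\log N)\big)=O(\log^2N).$$

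At every MAP step we have $\max p_\nu>1/\log N$. By Lemma 9(ii) with $r=\log N$, these steps also cost $O(\log^2N)$. Inequality (2) finishes the proof. □
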